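# A Complexity Measure That Tracks the Generalization Gap of Every Gibbs Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good complexity measure should bound the generalization gap and also be close to it. Disintegrated PAC-Bayes theory provides the first property, while the second is usually checked by experiment. We prove that one explicit measure has both properties for a hypothesis drawn from a Gibbs distribution, whatever the hypothesis set, the prior, the bounded loss and the data distribution. The measure is the disintegrated KL divergence to the Gibbs distribution trained on slightly fewer examples, and it enters the bound linearly. With $m$ examples and concentration parameter $\alpha\in[m^{2/3},m]$, the bound is valid at every sample size. On average over sample sizes, the measure matches the gap of the sampled hypothesis up to a relative error $0.4\,\alpha/m$ and an additive error $O(m^{-1/3})$. No measure, handcrafted or learned, can avoid the averaging or improve the exponent $1/3$, and no valid bound can avoid a relative error.

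## 1 INTRODUCTION

A generalization bound explains the behavior of a model only if its complexity term follows the actual gap between the true and empirical risks. Most proposed measures fail this test in experiments (Jiang et al., 2020). For some overparameterized learning rules, no function of the training sample can pass it (Gastpar et al., 2024a,b).

Viallard et al. (2024) showed that any user-defined measure yields a valid bound when the hypothesis is sampled from the associated Gibbs distribution. Their ideal measure is the gap itself, which cannot be computed. Following Lee et al. (2020), they train a neural network to imitate it, and they ask for simple measures that predict generalization. This leaves a basic question open: *for Gibbs distributions, is some computable measure provably close to the gap of the sampled hypothesis?*

The results we know fall into three groups. Some are one-sided bounds (Catoni, 2007; Lever et al., 2013; Maurer et al., 2026). Others are identities in expectation that involve the unknown distribution (Aminian et al., 2021), or asymptotic expansions in a fixed model (Watanabe, 2010). The difficulty is that a non-convex Gibbs distribution may be split between unrelated modes, and a few examples can change which mode dominates.

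We answer the question without assumptions on the model or the data. We first prove a disintegrated bound that is linear in the KL divergence and has no variance term. We then show that it is tight for the Gibbs distribution on average over sample sizes. Finally, we prove lower bounds against all complexity measures. For $\sqrt m\lesssim\alpha\le m^{5/6}$, they show that the best achievable error has order $\min(\alpha/m,\,m^{-1/3})$.

**Paper's Organization.** Section 2 fixes the setting. Section 3 introduces the measure and its guarantees, and Section 4 gives the lower bounds. The proofs and a comparison with earlier work are in the appendix.

## 2 PRELIMINARIES

### 2.1 Notations and Setting

A *model* consists of an example space $\mathcal Z$, a hypothesis set $\mathcal H$, a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$ and a prior probability $\pi$ on $\mathcal H$. The prior may encode any data-free regularizer, such as a norm. All densities are taken with respect to $\pi$.

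The examples $z_1,z_2,\dots$ are i.i.d. from an unknown distribution $\mathcal D$, and $\mathcal S=(z_1,\dots,z_m)$. We write $\ell_i(h)=\ell(h,z_i)$ and
$$R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad R_t(h)=\frac1t\sum_{i\le t}\ell_i(h),\qquad G(h,\mathcal S)=R_{\mathcal D}(h)-R_m(h).$$
For $\beta>0$, the Gibbs distribution on the first $t$ examples has density
$$\rho_t(h)=\frac{e^{-\beta tR_t(h)}}{Z_t},\qquad Z_t=\int e^{-\beta tR_t}\,d\pi .$$
The concentration parameter of Viallard et al. (2024) is $\alpha=\beta m$. Their experiments use $\sqrt m\le\alpha\le m$, hence $\beta\le1$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Disintegrated PAC-Bayesian Bounds

A disintegrated bound concerns one draw $h\sim\rho_{\mathcal S}$ (Blanchard and Fleuret, 2007; Catoni, 2007; Rivasplata et al., 2020). Such bounds rest on the following consequence of Markov's inequality. For any probability density $\nu_{\mathcal S}$ and any $x\ge0$,
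$$\mathbb P\Big[\ln\frac{\nu_{\mathcal S}(h)}{\rho_{\mathcal S}(h)}>x\Big]\le e^{-x}.\tag{1}$$
Take $\rho_{m-k}$ as an informed prior. The usual argument then bounds the deviation of $R_{\mathcal D}(h)$ from the mean loss on the last $k$ examples by
$$\sqrt{\frac1{2k}\Big[\ln\frac{\rho_{\mathcal S}(h)}{\rho_{m-k}(h)}+\ln\frac{2\sqrt k}{\delta}\Big]}.\tag{2}$$
We will remove the square root from the divergence.

## 3 A MEASURE THAT TRACKS THE GAP

### 3.1 The Framework

**Definition 1.** Fix a model and $\beta$. A *complexity measure* is a possibly randomized function $\Psi(h,\mathcal S)$. It may depend on the model, on $\beta$ and on $m$, but not on $\mathcal D$. It is *$\delta$-valid at size $m$* if, for every $\mathcal D$, we have $G\le\Psi$ with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$ and $h\sim\rho_m$. Its *error* on the $n$ sample sizes following $M$, and the mean gap on those sizes, are
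$$\mathrm{Err}(\Psi,\mathcal D)=\frac1n\sum_{m=M+1}^{M+n}\mathbb E\,|\Psi-G|,\qquad \overline G=\frac1n\sum_{m=M+1}^{M+n}\mathbb E\,G .$$

The absolute value is inside the expectation. A small error therefore requires following the gap of the individual draw, and predicting its mean is not enough.

For $b>0$, let
$$a(b)=1-\frac{b}{e^b-1},\qquad \bar a(b)=b-a(b).$$
We have $b/2-b^2/12\le a(b)\le b/2$ and $0\le a'(b)\le1/2$. Without an argument, $a$ and $\bar a$ are evaluated at $\beta$. Our measure is
$$\Phi_k(h,\mathcal S)=\frac1{ka}\,\ln\frac{\rho_{\mathcal S}(h)}{\rho_{m-k}(h)}.\tag{3}$$

### 3.2 Gibbs Distribution and Sample Size

Here is the idea behind (3). Adding an example increases $-\ln Z_t$ by about $\beta$ times the average of two numbers: the posterior loss on that example before the update, and the same loss after it. Reading the sample forwards, the first number estimates the true risk. Reading it backwards, the second estimates the empirical risk.

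Thus $-\ln Z_t$ grows by about $\beta(R_{\mathcal D}+R_m)/2$ per example, while the sampled hypothesis pays only $\beta R_m$. The difference $\beta G/2$ is the growth rate of the disintegrated KL divergence.

This reasoning concerns posterior averages at earlier sample sizes, where $h$ may have had negligible weight. To reach $h$ itself, the proof applies it along a path of distributions that are increasingly tilted towards hypotheses of high risk.

### 3.3 Bounds with the Measure

#### 3.3.1 General Bound

The first result allows any parametric function $\mu$ that ignores the order of the examples.

**Theorem 2.** *Fix any model, any $\mathcal D$, any $\beta>0$ and $2\le k\le m-2$. Let $\rho_{\mathcal S}\propto e^{-\mu(\cdot,\mathcal S)}$, where $\mu$ is invariant under permutations of $\mathcal S$. For $\delta\in(0,1)$, let $L=\ln(2/\delta)$. With probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$ and $h\sim\rho_{\mathcal S}$,*
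$$G(h,\mathcal S)\le\Phi_k(h,\mathcal S)+\varepsilon_k,\qquad \varepsilon_k=\frac\beta a\Big[\frac1{2\sqrt k}+\frac k{2m}+2\sqrt{\frac Lk}+\frac L{\beta k}\Big].$$

For $\beta\le1$ we have $\beta/a\le2.4$. If also $\beta\ge m^{-1/3}$ and $k\approx m^{2/3}$, then $\varepsilon_k=O(m^{-1/3})$ for fixed $\delta$.

For comparison, the leading term of (2) is about $\sqrt{\Phi_k\cdot\beta/4}$. This is the geometric mean of $\Phi_k$ and a worst-case gap of order $\beta$.

#### 3.3.2 Computable Bounds

The normalization constants in (3) can be eliminated by sampling.

**Corollary 3.** *In the setting of Theorem 2, each of the following holds with probability at least $1-2\delta$.*

*(i) Let $h'\sim\rho_{m-k}$ and $\omega=\beta(m-k)R_{m-k}$. Then*
$$G\le\frac{[\mu(h',\mathcal S)-\omega(h')]-[\mu(h,\mathcal S)-\omega(h)]+\ln\frac1\delta}{ka}+\varepsilon_k .$$

*(ii) Let $\rho_{\mathcal S}=\rho_m$. Independently for each $m-k<t\le m$, draw $u_t$ uniformly in $[0,\beta]$ and then $h_t$ with density proportional to $\rho_{t-1}e^{-u_t\ell_t}$. Then*
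$$G\le\widehat\Phi_k+\varepsilon_k+\frac\beta a\sqrt{\frac{L}{2k}},\qquad \widehat\Phi_k=\frac\beta{ka}\sum_{t>m-k}\big[\ell_t(h_t)-\ell_t(h)\big].$$

Part (i) uses the one-draw device of Viallard et al. (2024, Corollary 5), with their complexity term now entering linearly. Part (ii) uses $k$ draws and preserves tightness.

#### 3.3.3 Tightness

**Theorem 4.** *Let $8\le n\le M$, $n^{-1/3}\le\beta\le1$, $k=\lceil n^{2/3}\rceil$ and $\rho_{\mathcal S}=\rho_m$. For every model and every $\mathcal D$,*
$$\mathrm{Err}(\Phi_k,\mathcal D)\le 0.4\,\beta\,\overline G+17\,n^{-1/3}.$$
*The same holds for $\widehat\Phi_k$ with $18$ in place of $17$.*

Take $n=M$. At $\alpha=m$, the measure is within $40\%$ of the gap in this mean sense, up to a vanishing term. If $\alpha=o(m)$ and $\overline G\gg M^{-1/3}$, the relative error tends to zero.

The statement involves no dimension, convexity, smoothness or well-specification. It covers any neural architecture, with true labels or random ones.

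## 4 LIMITS OF ALL COMPLEXITY MEASURES

### 4.1 The Averaging and the Additive Error

**Theorem 5.** *Let $1\le n\le M$ and $C/\sqrt M\le\beta\le1$. There is a model with finite $\mathcal H$ and $\mathcal Z$ in which every complexity measure $\Psi$ satisfies*
$$\sup_{\mathcal D}\mathrm{Err}(\Psi,\mathcal D)\ge c\,\min(\beta,n^{-1/3}).$$

The constant measure $\Psi=0$ has error at most $\beta/2+M^{-1/2}$ (Lemma 11). The case $n=1$ therefore shows that, at one prescribed sample size, no measure improves on it in worst-case order. Some averaging in Theorem 4 is necessary. Combining the two theorems gives the exact rate.

**Corollary 6.** *For $8\le n\le M$ and $C/\sqrt M\le\beta\le n^{-1/6}$,*
$$\sup_{\text{models}}\ \inf_\Psi\ \sup_{\mathcal D}\ \mathrm{Err}(\Psi,\mathcal D)\asymp\min(\beta,n^{-1/3}).$$

With $n=M$, there is a threshold at $\alpha\asymp m^{2/3}$. Below it, complexity measures cannot beat the trivial one in worst-case order. Above it they can, and (3) is rate-optimal up to $\alpha=m^{5/6}$.

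### 4.2 The Relative Error

**Theorem 7.** *There is a universal $\delta_0>0$ with the following property. For $\beta\in(0,1]$ and $M\ge C\beta^{-4}$, there are a finite model and a distribution $\mathcal D_0$ such that all hypotheses have the same true risk and, for every $m\in(M,2M]$, every $\Psi$ that is $\delta_0$-valid at size $m$ satisfies*
$$\mathbb P_{\mathcal D_0}\big[\Psi\ge G+c\beta^3\big]\ge c .$$

The expected gap is $O(\beta)$. A relative slack of order $\beta^2$ is therefore unavoidable, even after averaging over $m$.

This order is attained whenever the true risk is concentrated. Let $W_i$ be independent and equal to $-1,0,2$ with probabilities $\frac13,\frac12,\frac16$. Define
$$\widehat R=\frac1{\beta k}\ln\int e^{\beta\sum_{i>m-k}(1-W_i)\ell_i}\,\rho_m\,d\pi,\qquad R^+=\frac1{\beta k}\ln\int e^{\beta kR_{\mathcal D}}\,\rho_m\,d\pi .$$

**Proposition 8.** *For every model, every $\mathcal D$ and $1\le k\le m$, with probability at least $1-\delta$,*
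$$|\widehat R-R^+|\le\beta^3+\frac{1+3\sqrt{\ln(2/\delta)}}{\sqrt k}.$$

By (1), $R_{\mathcal D}(h)\le R^++\ln(1/\delta)/(\beta k)$ with probability at least $1-\delta$. So $\widehat R$ gives a valid bound at every sample size.

Now fix $\beta$ and $k$, and consider any sequence of problems in which $R_{\mathcal D}(h)$ converges in probability to a constant. Then $R^+$ has the same limit. The asymptotic slack is at most $2\beta^3$ plus a term that vanishes as $k$ grows, which matches Theorem 7.

## 5 CONCLUSION

For Gibbs distributions, a suitably scaled disintegrated KL divergence both bounds and estimates the gap of a single draw. The guarantee holds for all models and distributions, and its additive rate cannot be improved by learning the measure.

The results assume exact sampling and a bounded loss. Tightness also requires that the same loss be used for sampling and evaluation. We have not optimized the constants. When the risk is not concentrated, we locate the best relative slack of a valid bound only between the orders $\beta^2$ and $\beta$. It also remains open whether a measure that is not required to be valid can have vanishing error at fixed $\beta$.

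---

Appendix A proves the results of Section 3, and Appendix B those of Section 4. Appendix C discusses earlier work and the origin of our tools.

## A PROOF OF THE MAIN RESULTS

We call $U$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{sU}\le e^{s^2\sigma^2/2}$ for all real $s$. By Hölder's inequality, the parameters $\sigma$ add under sums, whatever the dependence.

### A.1 Adding One Example

**Lemma 9.** *Let $Y\in[0,1]$ be a random variable and let $K(u)=-\ln\mathbb Ee^{-uY}$. For $b>0$,*
$$a(b)K'(0)+\bar a(b)K'(b)\le K(b)\le\bar a(b)K'(0)+a(b)K'(b).$$

*Proof.* We may assume that $Y$ is not constant. Under the law tilted by $e^{-uY}$, the mean of $Y$ is $K'(u)$ and its variance is $V(u)=-K''(u)$. We have
$$K(b)=bK'(b)+\int_0^buV(u)\,du,\qquad K'(0)-K'(b)=\int_0^bV(u)\,du .$$
The third central moment is $-V'$, so $|V'|\le V$. Hence $V(u)e^{u}$ is nondecreasing and $V(u)e^{-u}$ is nonincreasing.

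On $[0,b]$, the mean of the density proportional to $V$ therefore lies between the means of the densities proportional to $e^{-u}$ and to $e^u$. These two means are $a(b)$ and $\bar a(b)$. Substituting in the first identity gives the claim. ∎

### A.2 Comparing Two Sample Sizes

For $b\ge0$ and $\lambda\in\mathbb R$, define
$$F_t(b,\lambda)=\ln\int e^{\lambda R_{\mathcal D}-btR_t}\,d\pi,$$
and let $\langle\cdot\rangle_t$ denote the mean under the corresponding probability measure. The function $F_t$ is nonincreasing in $b$ and convex in $\lambda$.

**Lemma 10.** *For $2\le k\le m-2$,*
$$F_m\Big(\beta-\frac{k\bar a}m,\ ka\Big)\le\ln Z_{m-k}+\frac\beta2\Big(\sqrt k+\frac{k^2}m\Big)+U_1+U_2,$$
*where $U_1$ and $U_2$ are functions of $\mathcal S$ that are sub-Gaussian with parameters $\beta\sqrt k/4$ and $\beta\sqrt k/2$.*

*Proof.* Put $m'=m-k$ and $\psi(b)=e^{-b}-1+b$. The function $\psi$ is a convex increasing bijection of $[0,\infty)$, and $\psi(b)/\psi'(b)=\bar a(b)$.

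**Step 1: an auxiliary path.** Let $\zeta_t$ be standard exponential variables, independent of each other and of $\mathcal S$. For $t=m,\dots,m'+1$, define
$$\psi(b_m)=\frac{m'}m\psi(\beta),\qquad\lambda_m=ka,\qquad \psi(b_{t-1})=\psi(b_t)e^{\zeta_t/t},\qquad\lambda_{t-1}=\lambda_t-a(b_{t-1}).$$
Comparing $\psi$ with its chord on $[0,\beta]$ and with its tangent at $\beta$ gives
$$\beta m'/m\le b_m\le\beta-k\bar a/m.\tag{4}$$
It thus suffices to bound $F_m(b_m,\lambda_m)$.

Let $p=\psi(b_{m'})/\psi(\beta)$. Since $\mathbb Ee^{j\zeta_t/t}=t/(t-j)$ for $j=1,2$, the products telescope to
$$\mathbb Ep=1,\qquad\operatorname{Var}p=\frac k{m(m'-1)}\le\frac k{m'^2}.\tag{5}$$
The last inequality uses $k,m'\ge2$. By Jensen's inequality, $\mathbb Eb_t\le\mathbb Eb_{m'}\le\beta$ for every $t$.

**Step 2: one step along the path.** Fix $\mathcal S$, $b_t$ and $\lambda_t$. Define $b(x)$ by $\psi(b(x))=\psi(b_t)e^{x/t}$, and set $\phi(x)=F_t(b(x),\lambda_t)$. Then $b'(x)=\bar a(b(x))/t$, and so
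$$\phi'(x)=-\bar a(b(x))\langle R_t\rangle_t .$$
Both $\phi$ and $\phi'$ are $O(e^{x/t})$, and $t\ge3$. Integration by parts gives $\phi(0)=\mathbb E[\phi(\zeta_t)-\phi'(\zeta_t)]$, that is,
$$F_t(b_t,\lambda_t)=\mathbb E_{\zeta_t}\big[F_t(b_{t-1},\lambda_t)+\bar a(b_{t-1})\langle R_t\rangle_t\big].\tag{6}$$
All brackets in step $t$ are taken at the parameters $(b_{t-1},\lambda_t)$.

Write $b=b_{t-1}$. Lemma 9, applied to $\ell_t$ under $\langle\cdot\rangle_{t-1}$, yields
$$F_t(b,\lambda_t)\le F_{t-1}(b,\lambda_t)-a(b)\langle\ell_t\rangle_{t-1}-\bar a(b)\langle\ell_t\rangle_t .$$
Convexity in $\lambda$ yields
$$F_{t-1}(b,\lambda_t)\le F_{t-1}(b,\lambda_{t-1})+a(b)\langle R_{\mathcal D}\rangle_{t-1}.$$
Insert both inequalities in (6), average over $\zeta$ and sum over $m'<t\le m$. We obtain
$$F_m(b_m,\lambda_m)\le\mathbb E_\zeta F_{m'}(b_{m'},\lambda_{m'})+U_1+U_2,$$
where
$$U_1=\sum_t\mathbb E_\zeta\big[a(b_{t-1})\langle R_{\mathcal D}-\ell_t\rangle_{t-1}\big],\qquad U_2=\sum_t\mathbb E_\zeta\big[\bar a(b_{t-1})\langle R_t-\ell_t\rangle_t\big].$$

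**Step 3: two martingales.** Given $z_1,\dots,z_{t-1}$, the $t$-th term of $U_1$ is centered. It lies in an interval of length $\mathbb E\,a(b_{t-1})\le\beta/2$.

For $U_2$, let $\mathcal G_t$ be generated by the unordered collection $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_m$. These $\sigma$-fields grow as $t$ decreases. The measure $\langle\cdot\rangle_t$ is $\mathcal G_t$-measurable, and $z_t$ is conditionally uniform on the collection. The $t$-th term of $U_2$ is therefore centered given $\mathcal G_t$, and lies in an interval of length at most $\beta$. It is also $\mathcal G_{t-1}$-measurable.

Hoeffding's lemma, applied forwards to $U_1$ and backwards to $U_2$, gives the stated parameters.

**Step 4: the endpoint.** Risks lie in $[0,1]$, so
$$F_{m'}(b,\lambda)\le\ln Z_{m'}+m'(\beta-b)_++\lambda_+ .$$
Convexity of $\psi$ gives $(\beta-b_{m'})_+\le\beta(1-p)_+$. By (5),
$$m'\,\mathbb E(\beta-b_{m'})_+\le\tfrac12\beta m'\sqrt{\operatorname{Var}p}\le\tfrac12\beta\sqrt k .$$
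Finally, (4) and $0\le a'\le1/2$ give
$$\lambda_{m'}\le k\,[a(\beta)-a(b_m)]\le\beta k^2/(2m).\qquad∎$$

### A.3 Proof of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $\nu_{\mathcal S}$ be the probability density proportional to
$$\exp\big[kaR_{\mathcal D}-(\beta m-k\bar a)R_m\big].$$
Lemma 10 bounds the logarithm of its normalization constant. Put
$$X=\ln\frac{\nu_{\mathcal S}(h)}{\rho_{\mathcal S}(h)},\qquad U_3=\beta\sum_{i>m-k}\ell_i(h)-\beta kR_m(h).$$
We have $\ln\rho_{m-k}(h)=-\beta(m-k)R_m(h)+U_3-\ln Z_{m-k}$. Since $a+\bar a=\beta$, Lemma 10 rearranges to
$$ka\,(G-\Phi_k)\le X+U+\frac\beta2\Big(\sqrt k+\frac{k^2}m\Big),\qquad U=U_1+U_2+U_3.\tag{7}$$

Because $\mu$ is symmetric, the order of the sample is uniform given $h$ and the unordered sample. By Hoeffding (1963, Theorem 4), the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. So $U_3$ is sub-Gaussian with parameter $\beta\sqrt k/2$, and $U$ with parameter $\frac54\beta\sqrt k$.

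It follows that $\mathbb P[U>2\beta\sqrt{kL}]\le\delta/2$. By (1), $\mathbb P[X>L]\le\delta/2$. A union bound in (7) finishes the proof. ∎

*Proof of Corollary 3.* For (i), use the identity
$$\ln\frac{\rho_{\mathcal S}(h)}{\rho_{m-k}(h)}=[\mu(h',\mathcal S)-\omega(h')]-[\mu(h,\mathcal S)-\omega(h)]+\ln\frac{\rho_{\mathcal S}(h')}{\rho_{m-k}(h')},$$
and bound the last term by (1).

For (ii), let $K_t(u)=-\ln\int e^{-u\ell_t}\rho_{t-1}\,d\pi$. Then
$$\mathbb E[\beta\ell_t(h_t)\mid\mathcal S]=\int_0^\beta K_t'(u)\,du=K_t(\beta)=\ln\frac{Z_{t-1}}{Z_t}.$$
Given $(h,\mathcal S)$, the variable $\widehat\Phi_k$ thus has mean $\Phi_k$. It is sub-Gaussian around this mean with parameter $\beta/(2a\sqrt k)$, which gives the claim. ∎

### A.4 Proof of Theorem 4

We first record a standard consequence of localization (Catoni, 2007; Lever et al., 2013).

**Lemma 11.** *For $h\sim\rho_m$, we have $0\le\mathbb EG\le\mathbb E|G|\le\beta/2+m^{-1/2}$.*

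*Proof.* Let $\rho^*\propto e^{-\beta mR_{\mathcal D}}$. The sum $\mathrm{KL}(\rho_m\|\rho^*)+\mathrm{KL}(\rho^*\|\rho_m)$ has expectation $\beta m\,\mathbb EG$. Hence $\mathbb EG\ge0$ and $\mathbb E\,\mathrm{KL}(\rho_m\|\rho^*)\le\beta m\,\mathbb E|G|$.

For a fixed hypothesis, $\mathbb Ee^{s|G|}\le2e^{s^2/(8m)}$. The Donsker–Varadhan inequality then gives $2m(\mathbb E|G|)^2\le\beta m\,\mathbb E|G|+\ln2$, and the claim follows. ∎

*Proof of Theorem 4.* Let $r_t$ and $q_t$ be the expected true and empirical risks of a draw from $\rho_t$. Independence gives $\mathbb EK_t'(0)=r_{t-1}$, and exchangeability gives $\mathbb EK_t'(\beta)=q_t$. By the upper bound of Lemma 9,
$$ka\,\mathbb E\Phi_k=\sum_{t>m-k}\mathbb EK_t(\beta)-\beta kq_m\le\sum_{t>m-k}(\bar a\,r_{t-1}+a\,q_t)-\beta kq_m .$$
Average this over $M<m\le M+n$. Shifting the index of a $[0,1]$-valued sequence by at most $k$ changes its average by at most $k/n$. The average of $\mathbb E\Phi_k$ is therefore at most
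$$\frac{\bar a}a\,\overline G+\frac\beta a\cdot\frac kn .$$

Next, $\mathbb EX_+\le1$ by (1), and $\mathbb EU_+=\frac12\mathbb E|U|\le\frac58\beta\sqrt k$. So (7) gives
$$\mathbb E(G-\Phi_k)_+\le\frac\beta a\Big[\frac9{8\sqrt k}+\frac k{2m}+\frac1{\beta k}\Big].$$
Using $|\Phi_k-G|=(\Phi_k-G)+2(G-\Phi_k)_+$ and $m\ge n$, we get
$$\mathrm{Err}(\Phi_k,\mathcal D)\le\Big(\frac{\bar a}a-1\Big)\overline G+\frac\beta a\Big[\frac{2k}n+\frac9{4\sqrt k}+\frac2{\beta k}\Big].$$

For $\beta\le1$ we have $\bar a/a-1\le2\beta/(6-\beta)\le0.4\beta$ and $\beta/a\le2.4$. Also $\overline G\ge0$ by Lemma 11. Since $n^{2/3}\le k\le1.25\,n^{2/3}$ and $\beta\ge n^{-1/3}$, the last term is at most $16.2\,n^{-1/3}$. Replacing $\Phi_k$ by $\widehat\Phi_k$ adds at most $\beta/(2a\sqrt k)\le1.2\,n^{-1/3}$. ∎

## B PROOF OF THE RESULTS OF SECTION 4

### B.1 A Population with Hidden Marks

Let $\kappa=\ln\cosh$, and let $f_m^v$ be the law of a sum of $m$ independent signs with mean $\tanh v$. Then
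$$f_m^v(y)=f_m^0(y)\,e^{vy-m\kappa(v)}.$$
By Stirling's formula, the following holds uniformly for $v\in[0,1]$ and large $m$. We have $f_m^v(y)\le C/\sqrt m$ for all $y$. We have $f_m^v(y)\ge c/\sqrt m$ whenever $y\equiv m\pmod 2$ and $|y-m\tanh v|\le\sqrt m$.

Let $\eta>0$ be a small constant, fixed below. For $u\in(0,1/8]$ and an integer $m_0$, set
$$x=\tfrac32u,\qquad\tau=m_0\tanh x,\qquad\epsilon=e^{m_0\kappa(u)-u\tau},\qquad\mathcal N(u,m_0)=\eta u\sqrt{m_0}\,e^{x\tau-m_0\kappa(x)} .$$
A *population* consists of $N\in[\mathcal N/2,\mathcal N]$ arms with independent marks $\xi_j\sim\mathrm{Bernoulli}(\epsilon)$. Given the marks, an example contains one independent sign per arm, with mean $\xi_j\tanh u$. The marks thus specify a data distribution.

Let $T_j$ be the sum of the signs of arm $j$ over $m$ examples, and let $\Lambda(y)=\epsilon e^{uy-m\kappa(u)}$. After averaging over the marks, the $T_j$ are independent with law $(1-\epsilon+\Lambda)f_m^0$. Given the sample, the odds of $\xi_j=1$ are $\Lambda(T_j)/(1-\epsilon)$.

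**Lemma 12.** *Suppose $u^2m_0$ exceeds a constant depending only on $\eta$. Then $\epsilon\le1/2$ and $N\epsilon^2\le\eta$. Let $m_0/2\le m\le2m_0$, $\theta=u^2|m-m_0|$ and $s=u(y-\tau)$. With $c,C$ independent of $\eta$:*

*(a) $Nf_m^0(y)\le C\eta u\,e^{9\theta/8-3s/2}$;*

*(b) $|\ln\Lambda(y)-s|\le\theta/2$;*

*(c) if $\theta\le1$, then $Nf_m^0([\tau,\tau+1/u])\ge c\eta$.*

*Proof.* We have $\tanh x\ge0.98x$, $\kappa(x)\ge0.49x^2$ and $\kappa(v)\le v^2/2$. These give $\epsilon\le e^{-0.9u^2m_0}$ and $N\epsilon^2\le\eta u\sqrt{m_0}\,e^{-0.8u^2m_0}$.

Part (b) follows from $\ln\Lambda(y)=s+(m_0-m)\kappa(u)$. For (a) and (c), use the identity
$$\mathcal N f_m^0(y)=\eta u\sqrt{m_0}\,f_m^x(y)\,e^{(m-m_0)\kappa(x)-3s/2}$$
and the two Stirling bounds. In (c), the interval contains at least $1/(4u)$ integers of the right parity. Each of them is within $2.5/u\le\sqrt m$ of $m\tanh x$. ∎

### B.2 Proof of Theorem 5 and Corollary 6

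*Proof of Theorem 5.* We line up populations so that, at every sample size, one of them often wins with an arm whose mark is uncertain.

**The model.** Let
$$u=\min\{\beta/8,(2n)^{-1/3}\},\qquad w=\lfloor u^{-2}\rfloor,\qquad b=\beta/4\ge2u .$$
For $g=0,\dots,\lfloor n/w\rfloor$, take an independent population with parameters $u$ and $m_g=M+gw$, and call its level $\tau_g$. Lemma 12 applies once the constant $C$ in the theorem is large enough.

The hypotheses are the arms $(g,j)$, with
$$\ell((g,j),z)=\tfrac12-\tfrac14\big[z_{g,j}+2u^3(m_g-M)\big],\qquad\pi(g,j)\propto e^{-b\tau_g-bu^3m_g^2}.$$
The loss lies in $[0,1]$ because $2u^3n\le1$.

Fix $M<m\le M+n$ and let $\theta_g=u^2|m-m_g|$. Completing the square shows that
$$\mathbb P[h=(g,j)\mid\mathcal S]\propto e^{bY_{g,j}},\qquad Y_{g,j}=T_{g,j}-\tau_g-\frac{\theta_g^2-1}u .$$
All probabilities below include the random marks.

**The competitors.** Let $\Sigma=\sum_{g,j}\min(1,e^{2uY_{g,j}})$. By Lemma 12(a,b), with $s=u(y-\tau_g)$,
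$$\mathbb E\Sigma\le C\eta\sum_ge^{2\theta_g}\sum_yu\,\big(e^{-3s/2}+e^{-s/2}\big)\min\big(1,e^{2(s-\theta_g^2+1)}\big).$$
Each term of the inner sum is at most $Cu\,e^{-\theta_g^2/2}e^{-|s-\theta_g^2+1|/2}$. Hence
$$\mathbb E\Sigma\le C\eta\sum_ge^{2\theta_g-\theta_g^2/2}\le C\eta,$$
because the $\theta_g$ are at least $1/2$ apart on each side of $m$. Choose $\eta$ so that $\mathbb E\Sigma\le1/2$.

**An uncertain winner.** Some population $g$ has $\theta_g\le1$. Suppose that one of its arms has $T_{g,j}\in[\tau_g,\tau_g+1/u]$, so that $Y_{g,j}\ge0$.

Independently of this, the other arms contribute less than $1$ to $\Sigma$ with probability at least $1/2$. In that case all their scores are negative. Since $b\ge2u$, their weights $e^{bY}$ sum to less than $1$, and $(g,j)$ is drawn with probability at least $1/2$.

Let $A$ be the event that $h$ belongs to population $g$ and $T_h\in[\tau_g,\tau_g+1/u]$. Summing over $j$ and using Lemma 12(c) gives $\mathbb P[A]\ge c\eta$.

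On $A$, the odds of $\xi_h=1$ given $(h,\mathcal S)$ lie in $[e^{-1/2},2e^{3/2}]$, by Lemma 12(b). The two values of the mark give gaps that differ by $\frac14\tanh u$. Every $\Psi$ therefore has $\mathbb E|\Psi-G|\ge cu$.

The law of the marks does not depend on $m$. Averaging over $m$, some value of the marks gives $\mathrm{Err}(\Psi,\mathcal D)\ge cu$. ∎

*Proof of Corollary 6.* The lower bound is Theorem 5. If $\beta<n^{-1/3}$, take $\Psi=0$ and apply Lemma 11. Otherwise apply Theorem 4, noting that $\beta\overline G\le C\beta^2\le Cn^{-1/3}$. ∎

### B.3 Proof of Theorem 7

Here the Gibbs distribution favors arms that can memorize an example, although memorizing raises the true risk.

**The model.** Let $b=\kappa(\beta/2)/4\asymp\beta^2$ and $\Delta=2b/\beta\asymp\beta$. Take $N=\lfloor\mathcal N(b/2,M)\rfloor$ and $J=4M^2$.

An example is a pair $(v,z)$ with $v\in\{\pm1,\dots,\pm J\}$ and $z\in\{\pm1\}^N$. A hypothesis is a pair $(j,\sigma)$, where $j$ is an arm and $\sigma$ is a $\{0,1\}$-valued function with $\sigma(-v)=1-\sigma(v)$. The prior is uniform, and
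$$\ell((j,\sigma),(v,z))=\begin{cases}\sigma(v)&\text{if }z_j=1,\\ \frac12-\Delta&\text{if }z_j=-1.\end{cases}$$
Under every distribution that we consider, $v$ is uniform and independent of $z$. Under $\mathcal D_0$ the signs are also uniform, so every hypothesis has risk $r_0=(1-\Delta)/2$.

With probability at least $1/2$, the values $|v_i|$ in the sample are distinct. On that event, integrating out $\sigma$ gives each example the factor $e^{-\beta/2+4b}$ if $z_j=1$, and $e^{-\beta/2+2b}$ otherwise. Arm $j$ is then drawn with probability proportional to $e^{bT_j}$.

**The alternatives.** Fix $m\in(M,2M]$. The function $\mathcal N$ is continuous and increasing in both arguments. Moreover $\mathcal N(b/8,2M)\le N$, because $x\tanh x-\kappa(x)\in[0.48x^2,0.51x^2]$ in our range. So $\mathcal N(u,m)=N$ for some $u\in[b/8,b/2]$.

View the arms as a population with parameters $u$ and $m_0=m$. Lemma 12 applies with $\theta=0$, since $M\ge C\beta^{-4}$. A marked arm has risk
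$$r_1=r_0+\tfrac\Delta2\tanh u\ge r_0+c\beta^3 .$$

Let $P_0$ be the law of $(\mathcal S,h,\Psi)$ under $\mathcal D_0$, and let $Q$ be its joint law with random marks. On the event that $h$ uses arm $j$,
$$dQ(\,\cdot\,,\xi_j=1)=\Lambda(T_j)\,\Pi_j\,dP_0,\qquad\Pi_j=\prod_{l\ne j}\big(1-\epsilon+\Lambda(T_l)\big).\tag{8}$$

**The laws overlap.** We have
$$\big(\sqrt{1-\epsilon+\Lambda}-1\big)^2\le\epsilon^2+\min(\Lambda,\Lambda^2).$$
The squared Hellinger distance is subadditive on products. Lemma 12 therefore gives
$$\mathbb E_0\big(\sqrt{\Pi_j}-1\big)^2\le N\epsilon^2+C\eta\sum_yu\,e^{-u|y-\tau|/2}\le C\eta .$$
In the same way, $\mathbb E_0\sum_{l\ne j}\min(1,e^{2u(T_l-\tau)})\le C\eta$.

For small $\eta$, with $P_0$-probability at least $1/2$, we have $\Pi_j\ge1/4$ and the last sum is below $1$. This event is independent of $T_j$ and of the $v_i$. If in addition $T_j\ge\tau$ and the $|v_i|$ are distinct, then arm $j$ is drawn with probability at least $1/2$.

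Let $A$ be the event that the drawn arm $j$ has $T_j\ge\tau$ and $\Pi_j\ge1/4$. By Lemma 12(c), $P_0[A]\ge c_1$ for a universal $c_1>0$. On $A$, the density in (8) is at least $1/4$.

If the drawn arm is marked and $R_m(h)+\Psi<r_1$, then the bound fails. Validity limits the $Q$-probability of failure to $\delta_0$. Hence
$$P_0\big[A,\ R_m(h)+\Psi<r_1\big]\le4\delta_0 .$$
Take $\delta_0=c_1/8$. Then $\Psi-G\ge r_1-r_0$ with $P_0$-probability at least $c_1/2$. ∎

### B.4 Proof of Proposition 8

Condition on the first $m-k$ examples. For weights $w=(w_i)_{i>m-k}$, let
$$H(w)=\ln\int e^{\beta\sum_iw_i(R_{\mathcal D}-\ell_i)}\rho_{m-k}\,d\pi .$$
The normalization constants cancel in
$$\Gamma:=\beta k(\widehat R-R^+)=\ln\int e^{-\beta\sum_iW_i\ell_i}\rho_{m-k}\,d\pi-H(\mathbf 1).$$
The first term on the right differs from $H(W)$ by at most $\beta|\sum_iW_i|$. This has mean at most $\beta\sqrt k$.

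Now change the weights from $1$ to $W_i$ one at a time. Let $\phi(w)$ be the expectation of $H$ when the current weight equals $w$. Then $\phi'(0)=0$, because at weight $0$ the measure does not depend on $z_i$.

The fourth cumulant of a variable in $[-1,1]$ is at most $4$ in absolute value, so $|\phi^{(4)}|\le4\beta^4$. Since $\mathbb EW_i^2=\mathbb EW_i^3=1$ and $\mathbb EW_i^4=3$, Taylor's formula gives $|\mathbb E\phi(W_i)-\phi(1)|\le\frac23\beta^4$. Therefore
$$|\mathbb E\Gamma|\le k\beta^4+\beta\sqrt k .$$
Changing one pair $(z_i,W_i)$ changes $\Gamma$ by at most $4\beta$. By McDiarmid's inequality, $|\Gamma-\mathbb E\Gamma|\le3\beta\sqrt{k\ln(2/\delta)}$ with probability at least $1-\delta$. Dividing by $\beta k$ gives the result. ∎

## C COMPARISON WITH THE LITERATURE

### C.1 About Bounds for Gibbs Distributions

Lever et al. (2013) and Maurer (2024) give bounds of order $\alpha/m$ plus a sampling term. Catoni (2007) obtains empirical localized bounds by comparing temperatures on the same sample. Viallard et al. (2024) and Maurer et al. (2026) make the divergence to a prior computable and insert it in a classical PAC-Bayes inequality. Harel et al. (2025) cover samplers that have not mixed, which we do not. None of these works proves that its bound is close to the realized gap for all distributions.

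Priors trained on a subsample are standard; see Negrea et al. (2019) and Dziugaite et al. (2021). They lead to bounds of type (2). Theorem 2 uses the fact that the prior is itself a Gibbs distribution to remove the variance term.

### C.2 About Exact Formulas and Estimators

Aminian et al. (2021) express the expected gap as a symmetrized KL information divided by $\alpha$. Theorems 2 and 4 give an approximate counterpart that is computable and applies to one draw.

The link between increments of $\ln Z_t$ and prediction error is classical (Haussler et al., 1994). Watanabe (2010) relates generalization error to the posterior variance of the loss, asymptotically in a fixed model. Cross-validation intervals (Bayle et al., 2020) require stability, and a held-out set certifies a hypothesis trained on fewer examples.

The impossibility results of Gastpar et al. (2024a,b) concern a prescribed sample size. Theorem 5 shows that such an obstruction also exists at positive temperature. Theorem 4 shows that, up to the relative error, it can affect only a small fraction of sample sizes.

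### C.3 Origin of the Tools

The inequality $|V'|\le V$ is the generalized self-concordance of Bach (2010). The pairing of a forward and a backward martingale is inspired by Lyons and Zheng (1988). Corollary 3(ii) is a form of path sampling (Gelman and Meng, 1998).

The populations of Appendix B combine the random energy model (Derrida, 1981) with sparse mixtures near their detection boundary (Donoho and Jin, 2004). The multipliers of Proposition 8 follow Mammen (1993). Deng and Zhang (2020) combined such multipliers with Lindeberg's method for soft maxima.
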